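# Pairwise Comparisons without Stochastic Transitivity: An Elementary Proof of the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Chen (2026) model intransitive pairwise comparisons by a skew-symmetric matrix of log-odds with bounded nuclear norm. Their main theorem gives the convergence rate of the constrained maximum likelihood estimator. The existing route to this rate combines symmetrization, the contraction principle and moment bounds for the operator norm of a sparse random matrix. We give a short proof that uses none of these tools. It rounds the two factors of the parameter matrix at random, and then needs only Taylor's formula and one union bound. The resulting inequality has an explicit constant, fails with probability at most $e^{-n}$, and holds at every sampling rate. We also give a short proof of the matching lower bound.

## 1. Introduction

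The Bradley-Terry model (Bradley and Terry, 1952) explains the outcomes of contests by assigning one strength to each player. It cannot describe a cycle in which each of three players tends to beat the next. Lee and Chen (2026) allow such cycles by letting the log-odds form any skew-symmetric $n\times n$ matrix with nuclear norm at most $C_nn$. Their main theorem states that, when pairs are compared at rates of order $p_n\gtrsim\log(n)/n$, constrained maximum likelihood estimates the winning probabilities with mean squared error $O(C_n/\sqrt{p_nn})$. A companion theorem shows that this rate is minimax optimal.

The upper bound is harder than its statement suggests. No entrywise bound is assumed, so a candidate matrix may concentrate on the few pairs that happen to be observed. Moreover, the rate contains no logarithmic factor. The standard argument, developed for one-bit matrix completion by Davenport et al. (2014), handles these difficulties with empirical process theory and a sharp random matrix estimate.

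In this paper, we prove the theorem by a direct likelihood argument. We define a countable family of positive matrices and control their likelihood ratios by Markov's inequality. We then show that every feasible matrix is dominated, on average, by a random member of this family. The proof invokes no result from empirical process theory or random matrix theory, and it never examines the degrees of the comparison graph.

The argument belongs to the tradition of minimum description length. The weighted union bound for square roots of likelihood ratios goes back to Barron and Cover (1991), and likelihoods are bounded by unnormalized upper functions in Wong and Shen (1995). Closest in method are Barron et al. (2008) and Chatterjee and Barron (2014), who analyze $\ell_1$ penalties by unbiased random discretization and a second-order expansion. Averaging independent copies to reduce variance is Maurey's device (Pisier, 1981), and preserving inner products by random projection is familiar from Johnson and Lindenstrauss (1984).

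Section 2 describes the model and compares our argument with earlier ones. Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the complete proofs.

## 2. Approximate Low-rank Model for Pairwise Comparisons

### 2.1 Setting and Estimator

There are $n\ge2$ subjects. Subjects $i$ and $j$ meet $n_{ij}=n_{ji}$ times, and $i$ wins $y_{ij}$ of these meetings, so that $y_{ij}+y_{ji}=n_{ij}$. Let $g(x)=(1+e^{-x})^{-1}$. Scalar functions act on matrices entry by entry. Given all the $n_{ij}$, the counts $y_{ij}$ with $i<j$ are independent and

$$
y_{ij}\sim\operatorname{Binomial}(n_{ij},\pi^*_{ij}),\qquad \Pi^*=(\pi^*_{ij})=g(M^*),
$$

where $M^*$ is an unknown skew-symmetric matrix.

Write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_F$ for the Frobenius norm. For $C_n>0$, the parameter space and the log-likelihood are

$$
\mathcal K=\{M\in\mathbb R^{n\times n}: M=-M^\top,\ \|M\|_*\le C_nn\},
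\qquad
\mathcal L(M)=\sum_{i\ne j}y_{ij}\log g(m_{ij}).
$$

The estimator of Lee and Chen (2026) is $\hat\Pi=g(\hat M)$, where $\hat M$ is any maximizer of $\mathcal L$ over the compact set $\mathcal K$.

### 2.2 Comparison with Related Work

The proofs of Davenport et al. (2014) and Lee and Chen (2026) bound the deviation of the log-likelihood from its mean, uniformly over the parameter space. They take four steps:

1. Symmetrization introduces random signs.
2. The contraction principle (Ledoux and Talagrand, 1991) removes the link function.
3. Moments of the operator norm of the signed sampling matrix are bounded in terms of its row and column norms.
4. Bernstein's inequality and tail integration control the largest of those norms.

Avoiding a logarithmic loss in the third step takes a sharp result, such as that of Seginer (2000) or Bandeira and van Handel (2016). Davenport et al. use the former. Lee and Chen (2026, Appendix B.1) use a general matrix tail bound instead. It produces a factor $\{nh\Gamma(h/2)\}^{1/h}$ with $h=\log n$, which they absorb into a constant although it has order $\sqrt{\log n}$. Our proof omits all four steps and confirms the rate as they state it.

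Description-length arguments have been applied to matrix completion by Soni et al. (2016). Their estimator is defined on a grid of factors with bounded entries, and their bounds contain a logarithmic factor. In our argument the discretization occurs only in the analysis.

The ingredient that we believe to be new is the treatment of unbounded entries. Rounding perturbs entry $(i,j)$ with variance of order at most $v_{ij}$, where $v_{ij}$ is proportional to $w_iw_j$ for an integer vector $w$. Taylor's formula alone would leave the data-dependent error $\sum y_{ij}v_{ij}$, which would have to be controlled uniformly. We instead add $v_{ij}$ to the rounded square-root probability. This removes the data-dependent error at a deterministic cost. Because the correction has product form, it takes only $O(n)$ bits to describe.

## 3. Theoretical Results

We use two assumptions.

**Assumption 1.** The matrix $M^*$ belongs to $\mathcal K$.

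**Assumption 2.** The counts $n_{ij}$, $i<j$, are independent with $n_{ij}\sim\operatorname{Binomial}(T,p_{ij})$. Here $T\ge1$ is an integer, $p_{ji}=p_{ij}$, and $0<p_n\le p_{ij}\le q_n\le1$.

Lee and Chen (2026) assume in addition that $T$ is fixed, that $q_n\le\rho p_n$ for a constant $\rho$, and that $p_n\gtrsim\log(n)/n$. The following theorem needs none of these conditions.

**Theorem 3.** *Under Assumptions 1 and 2, with probability at least $1-e^{-n}$,*

$$
\frac1{n^2-n}\|\hat\Pi-\Pi^*\|_F^2\le720\,C_n\sqrt{\frac{q_n}{Tp_n^2n}}.
$$

When $q_n\le\rho p_n$, the error is therefore at most $\kappa_2C_n/\sqrt{p_nn}$ with probability at least $1-\kappa_1/n$, where $\kappa_1=1$ and $\kappa_2=720\sqrt{\rho/T}$. This is the convergence theorem of Lee and Chen, for the same estimator and every $C_n>0$.

The next theorem supplies the other half of minimax optimality.

**Theorem 4.** *Suppose that Assumption 2 holds and $C_n^2Tq_nn\ge9$. For every estimator $\tilde\Pi$, there is an $M^*\in\mathcal K$ under which, with probability at least $3/8$,*

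$$
\frac1{n^2-n}\|\tilde\Pi-\Pi^*\|_F^2\ge10^{-6}\min\left\{1,\ \frac{C_n}{\sqrt{Tq_nn}},\ \frac1{Tq_n}\right\}.
$$

The hypotheses of Lee and Chen's lower bound include $12\le C_n^2\le n$ and $p_n\gtrsim\log(n)/n$. These give $C_n^2Tq_nn\ge9$ for all large $n$. They also make the last two terms in the minimum at least $C_n/(T\sqrt{q_nn})$. We thus recover their bound $\min\{\kappa_4,\kappa_5C_n/\sqrt{p_nn}\}$, with $\kappa_4=10^{-6}$ and $\kappa_5=10^{-6}/(T\sqrt\rho)$. As in their proof, $\kappa_5$ depends on the fixed quantities $T$ and $\rho$.

**Remark 5.** Lee and Chen state the rate $C_n/\sqrt{Tp_nn}$ for growing $T$ and leave its optimality open. Theorems 3 and 4 show that it is optimal whenever $q_n\le\rho p_n$ and

$$
\frac{9}{Tq_nn}\le C_n^2\le\min\left\{Tq_nn,\ \frac{n}{Tq_n}\right\}.
$$

**Remark 6.** Theorem 3 follows from inequality (5) below, which holds simultaneously for all $M\in\mathcal K$. It therefore covers numerical solutions as well. If a feasible matrix comes within $\varepsilon$ of the maximum of $\mathcal L$, its error bound increases by at most $8\varepsilon/(Tp_nn^2)$.

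## 4. Discussions

The proof is short because it asks for less than uniform concentration. It shows only that a matrix far from the truth cannot have a large likelihood, and an upper approximation to the likelihood suffices for this. Entries that are poorly approximated cause no trouble, since a probability never exceeds one.

We have not tried to optimize the constants, and our two bounds need not match when $q_n/p_n$ diverges. The entrywise and top-$k$ results in the appendix of Lee and Chen (2026) concern a refined estimator under an exact low-rank assumption, and are not treated here.

## Appendix A. Proof of Theoretical Results

Section A.1 proves Theorem 3, and Section A.2 proves Theorem 4. In both sections,

$$
C=C_n,\qquad \lambda_{ij}=Tp_{ij},\qquad \lambda=Tq_n,\qquad s=C\sqrt{\lambda n}.
$$

### A.1 Proof of Theorem 3

Let $f=\sqrt g$ and $r=\lceil s\rceil$. Let $\mathcal Z$ be the countable set of lists

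$$
z=(w,\xi^{(1)},\eta^{(1)},\dots,\xi^{(r)},\eta^{(r)})
$$

of $2r+1$ vectors in $\mathbb Z^n$ such that all entries of $w$ are positive. Each list defines a positive matrix $U(z)=(u_{ij})$ by

$$
u_{ij}=f(x_{ij})+v_{ij},\qquad
x_{ij}=\frac Cr\sum_{t=1}^r\xi_i^{(t)}\eta_j^{(t)},\qquad
v_{ij}=\frac{C^2}{r}w_iw_j. \tag{1}
$$

Give $z$ the length $\ell(z)=(2r+1)n+\|z\|_1$, where $\|z\|_1$ is the sum of the absolute values of its $(2r+1)n$ coordinates. Since $\sum_{a\in\mathbb Z}e^{-|a|}=(e+1)/(e-1)<e$, we have

$$
\sum_{z\in\mathcal Z}e^{-\ell(z)}\le1. \tag{2}
$$

The proof rests on one approximation lemma, which does not involve the data.

**Lemma 7.** *For every $M\in\mathcal K$, there is a random element $Z$ of $\mathcal Z$ such that the entries of $U(Z)$ satisfy*

$$
\mathbb E_Z\log u_{ij}\ge\log f(m_{ij})\ \text{ for all } i,j,
\qquad
\sum_{i,j}\big|\mathbb E_Zu_{ij}-f(m_{ij})\big|\le\frac{24C^2n^2}{r},
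$$

*and $\mathbb E_Z\,\ell(Z)\le10nr$.*

We deduce the theorem first and prove the lemma afterwards.

**Proof of Theorem 3.** Put $f^*_{ij}=\sqrt{\pi^*_{ij}}$. For any matrix $U$ with positive entries, define

$$
F(U)=\sum_{i\ne j}\left\{y_{ij}\log\frac{u_{ij}}{f^*_{ij}}-\lambda_{ij}f^*_{ij}(u_{ij}-f^*_{ij})\right\}.
$$

The triple $(y_{ij},y_{ji},T-n_{ij})$ is multinomial with $T$ trials and cell probabilities $(p_{ij}\pi^*_{ij},\,p_{ij}\pi^*_{ji},\,1-p_{ij})$. Hence, for $\alpha,\beta>0$,

$$
\begin{aligned}
\mathbb E\,\alpha^{y_{ij}}\beta^{y_{ji}}
&=\{1+p_{ij}\pi^*_{ij}(\alpha-1)+p_{ij}\pi^*_{ji}(\beta-1)\}^T\\
&\le\exp\{\lambda_{ij}\pi^*_{ij}(\alpha-1)+\lambda_{ji}\pi^*_{ji}(\beta-1)\}.
\end{aligned}
$$

Take $\alpha=u_{ij}/f^*_{ij}$ and $\beta=u_{ji}/f^*_{ji}$, and multiply over the independent pairs $i<j$. This gives $\mathbb Ee^{F(U)}\le1$ for each fixed $U$. By Markov's inequality, a union bound and (2), with probability at least $1-e^{-n}$,

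$$
F(U(z))\le\ell(z)+n\qquad\text{for all }z\in\mathcal Z. \tag{3}
$$

Fix data for which (3) holds. Take any $M\in\mathcal K$, and let $Z$ be given by Lemma 7. Since $y_{ij}\ge0$ and $0\le\lambda_{ij}f^*_{ij}\le\lambda$, the lemma and (3) yield

$$
F(f(M))\le\mathbb E_ZF(U(Z))+\frac{24\lambda C^2n^2}{r}
\le10nr+n+\frac{24ns^2}{r}\le n(34s+11), \tag{4}
$$

where the last step uses $s\le r\le s+1$.

To evaluate the left side, write $f_{ij}=f(m_{ij})$ and note that

$$
-2f^*_{ij}(f_{ij}-f^*_{ij})=(f_{ij}-f^*_{ij})^2+\pi^*_{ij}-g(m_{ij}).
$$

The terms $\pi^*_{ij}-g(m_{ij})$ cancel between $(i,j)$ and $(j,i)$, because $g(x)+g(-x)=1$ and $\lambda_{ij}=\lambda_{ji}$. Doubling (4) therefore gives, for every $M\in\mathcal K$,

$$
\sum_{i\ne j}\lambda_{ij}(f_{ij}-f^*_{ij})^2\le\mathcal L(M^*)-\mathcal L(M)+n(68s+22). \tag{5}
$$

Now take $M=\hat M$, so that $\mathcal L(M^*)-\mathcal L(M)\le0$. We have $|g(m_{ij})-\pi^*_{ij}|\le2|f_{ij}-f^*_{ij}|$, and the diagonal entries of $\hat\Pi$ and $\Pi^*$ all equal $1/2$. If $s\ge1$, then (5) implies

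$$
\|\hat\Pi-\Pi^*\|_F^2\le\frac{360\,ns}{Tp_n}. \tag{6}
$$

If $s<1$, then (6) holds deterministically, since $|g'|\le1/4$ gives

$$
\|\hat\Pi-\Pi^*\|_F^2\le\frac{\|\hat M-M^*\|_*^2}{16}\le\frac{C^2n^2}{4}=\frac{ns^2}{4\lambda}.
$$

Dividing (6) by $n^2-n\ge n^2/2$ proves the theorem. ∎

**Proof of Lemma 7.** The singular value decomposition gives $M=CAB^\top$ with $A,B\in\mathbb R^{n\times n}$ and $\|A\|_F^2=\|B\|_F^2=\|M\|_*/C\le n$. Denote the rows of $A$ and $B$ by $a_i^\top$ and $b_i^\top$, and set

$$
w_i=\big\lceil\|a_i\|^2+\|b_i\|^2\big\rceil+1,\qquad\text{so that}\qquad\sum_iw_i\le4n.
$$

Let $\zeta\sim N(0,I_n)$ and $\theta,\theta'\sim\operatorname{Uniform}[0,1)$ be independent, and define integer vectors $\xi,\eta$ by

$$
\xi_i=\lfloor a_i^\top\zeta+\theta\rfloor,\qquad \eta_j=\lfloor b_j^\top\zeta+\theta'\rfloor.
$$

Let $Z$ consist of the nonrandom vector $w$ and $r$ independent copies of $(\xi,\eta)$. All expectations below refer to this construction.

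Given $\zeta$, the variables $\xi_i$ and $\eta_j$ are independent, with means $a_i^\top\zeta$ and $b_j^\top\zeta$. Each is supported on two consecutive integers, so its conditional variance is at most $1/4$. An integer is no larger in absolute value than its square. Thus $\mathbb E(\|\xi\|_1+\|\eta\|_1)\le2(n+n/4)\le3n$, and

$$
\mathbb E\,\ell(Z)\le(2r+1)n+4n+3nr\le10nr.
$$

Next, $\mathbb E\,\xi_i\eta_j=a_i^\top b_j=m_{ij}/C$. The Cauchy-Schwarz inequality and the Gaussian fourth moment give $\mathbb E(a_i^\top\zeta)^2(b_j^\top\zeta)^2\le3\|a_i\|^2\|b_j\|^2$, so

$$
\mathbb E\,\xi_i^2\eta_j^2\le\mathbb E\big[\{(a_i^\top\zeta)^2+\tfrac14\}\{(b_j^\top\zeta)^2+\tfrac14\}\big]\le3w_iw_j.
$$

The average $x_{ij}$ in (1) therefore has mean $m_{ij}$ and variance at most $3v_{ij}$. The derivatives

$$
f''=\tfrac14f(1-g)(1-3g),\qquad(\log f)''=-\tfrac12g(1-g)
$$

are both at most $1/4$ in absolute value. Taylor's formula at $m_{ij}$ gives

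$$
|\mathbb E\varphi(x_{ij})-\varphi(m_{ij})|\le\tfrac18\operatorname{Var}(x_{ij})\le\tfrac12v_{ij}
\qquad\text{for }\varphi\in\{f,\log f\}. \tag{7}
$$

Using (7) with $\varphi=f$, we obtain

$$
\sum_{i,j}|\mathbb Eu_{ij}-f(m_{ij})|\le\frac32\sum_{i,j}v_{ij}=\frac{3C^2}{2r}\Big(\sum_iw_i\Big)^2\le\frac{24C^2n^2}{r}.
$$

It remains to bound $\mathbb E\log u_{ij}$ from below. Recall that $v_{ij}$ is nonrandom and $f\le1$. If $v_{ij}\ge1$, then $u_{ij}\ge1\ge f(m_{ij})$ for every realization. If $v_{ij}<1$, then

$$
u_{ij}\ge f(x_{ij})(1+v_{ij})\ge f(x_{ij})e^{v_{ij}/2},
$$

and (7) with $\varphi=\log f$ gives $\mathbb E\log u_{ij}\ge\log f(m_{ij})$. ∎

### A.2 Proof of Theorem 4

We use the hypercube method of Assouad (1983). As in Davenport et al. (2014) and Lee and Chen (2026), the hard instances have repeated rows of signs. Placing the signs in an off-diagonal block lets them vary freely, and no packing set is needed. We use Pinsker's inequality, which states that two distributions with Kullback-Leibler divergence $D$ have total variation distance at most $\sqrt{D/2}$ (Tsybakov, 2009, Lemma 2.5).

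**Proof.** Set

$$
h=\lfloor n/2\rfloor,\qquad d=\lceil n/s\rceil,\qquad k=\lfloor h/d\rfloor,\qquad
\gamma=\tfrac15\min\{1,(d\lambda)^{-1/2}\}.
$$

Since $s\ge3$ and $h\ge n/3$, we have $d\le h$, and hence $kd\ge h/2$. Choose disjoint sets $G_1,\dots,G_k\subseteq\{1,\dots,h\}$ of size $d$. For $\omega\in\{-1,1\}^{k\times h}$, define $M_\omega$ by

$$
m_{i,h+j}=-m_{h+j,i}=\gamma\omega_{lj}\qquad(i\in G_l,\ 1\le l\le k,\ 1\le j\le h),
$$

with all other entries zero. This matrix has rank at most $2k$ and at most $2h^2$ nonzero entries. It belongs to $\mathcal K$, because

$$
\|M_\omega\|_*^2\le2k\|M_\omega\|_F^2\le kn^2\gamma^2\le\frac{n^3}{d^2\lambda}\le C^2n^2.
$$

Changing one sign of $\omega$ affects $d$ pairs, which meet at most $d\lambda$ times in total, in expectation. The distribution of the $n_{ij}$ is unchanged, and each affected meeting contributes divergence $\gamma\{g(\gamma)-g(-\gamma)\}\le\gamma^2/2$. The two distributions of the data thus have divergence at most $d\lambda\gamma^2/2\le1/50$, and total variation distance at most $1/10$.

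Draw $\omega$ uniformly and take $M^*=M_\omega$. Estimate $\omega_{lj}$ by the sign of $\sum_{i\in G_l}(\tilde\pi_{i,h+j}-1/2)$, breaking ties arbitrarily. Conditionally on the other signs, this estimate is wrong with probability at least $(1-1/10)/2=9/20$. The fraction $W\in[0,1]$ of wrong signs therefore satisfies

$$
\tfrac9{20}\le\mathbb EW\le\tfrac1{10}+\tfrac9{10}\,\mathbb P(W\ge\tfrac1{10}).
$$

Hence $\mathbb P(W\ge1/10)\ge7/18>3/8$, and the same bound holds for some fixed $\omega$.

Since $g'\ge1/5$ on $[0,1/5]$, we have $g(\gamma)-1/2\ge\gamma/5$. A wrong sign means that the average error on the corresponding $d$ entries has absolute value at least $\gamma/5$. Those entries then contribute at least $d\gamma^2/25$ to the squared error. On the event $W\ge1/10$,

$$
\|\tilde\Pi-\Pi^*\|_F^2\ge\frac{kh}{10}\cdot\frac{d\gamma^2}{25}\ge\frac{h^2\gamma^2}{500}\ge\frac{n^2\gamma^2}{4500}.
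$$

Finally, $d\le2\max\{1,n/s\}$ gives $\gamma^2\ge\frac1{50}\min\{1,\,C/\sqrt{\lambda n},\,1/\lambda\}$. As $4500\cdot50<10^6$, the theorem follows. ∎

## References

P. Assouad. Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences, Série I*, 296:1021–1024, 1983.

A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44:2479–2506, 2016.

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054, 1991.

A. R. Barron, C. Huang, J. Q. Li, and X. Luo. The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift for Jorma Rissanen*. Tampere, 2008.

R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39:324–345, 1952.

S. Chatterjee and A. Barron. Information theoretic validity of penalized likelihood. arXiv:1401.6714, 2014.

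M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters. 1-bit matrix completion. *Information and Inference*, 3:189–223, 2014.

W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

S. M. Lee and Y. Chen. Pairwise comparisons without stochastic transitivity: Model, theory and applications. *Journal of Machine Learning Research*, 27, 2026. arXiv:2501.07437.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, 1981.

Y. Seginer. The expected norm of random matrices. *Combinatorics, Probability and Computing*, 9:149–166, 2000.

A. Soni, S. Jain, J. Haupt, and S. Gonella. Noisy matrix completion under sparse factor models. *IEEE Transactions on Information Theory*, 62:3636–3661, 2016.

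A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23:339–362, 1995.
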